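\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\UCB}{UCB}
\DeclareMathOperator{\LCB}{LCB}

\title{A Short Analysis of the EXP3++ Algorithm in the Stochastic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{SL17} that EXP3++ has regret of order $(\ln T)^2$ in stochastic multiarmed bandits. The algorithm and its parameters are unchanged. The proof needs no lower bound on the number of plays of an arm, no burn-in time, and no Bernstein inequality for martingales. The only result it quotes is Hoeffding's inequality. It also gives explicit constants and removes the logarithmic factors from the additive term of the bound.
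\end{abstract}

\section{Introduction}

A bandit algorithm is rarely told whether its losses are i.i.d.\ or adversarial, and it is natural to ask for one that does well in both cases \citep{BS12,SS14,AC16}. The EXP3++ algorithm of \citet{SS14} achieves this by mixing exponential weights with exploration rates tuned separately for each arm. \citet{SL17} tuned the rates by lower confidence bounds on the gaps $\Delta(a)$. Their main theorem states that, with $K$ arms, the stochastic regret after $T$ rounds is then
\begin{equation}
\label{eq:SL}
O\Bigg(\sum_{a:\Delta(a)>0}\frac{(\ln T)^2}{\Delta(a)}\Bigg)+\tilde O\Bigg(\sum_{a:\Delta(a)>0}\frac{K}{\Delta(a)^3}\Bigg),
\end{equation}
where $\tilde O$ suppresses logarithmic factors.

Their proof has two parts, both of which apply after a burn-in time. The first shows that the estimate of a gap $\Delta$ is likely to lie in $[\Delta/2,\Delta]$. It passes from confidence intervals to lower bounds on the exploration rates over a window of rounds, then to lower bounds on the numbers of plays, and then back to the estimates. This requires a tail inequality for dependent Bernoulli variables. The second part controls the exponential weights. It bounds the range and the variance of a martingale with high probability, again over windows of rounds, and applies an extension of the Bernstein inequality of \citet{Fre75} to increments with a random range.

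The closest later work that we know of is by \citet{RHCS22}. They extend the algorithm to feedback graphs and, with different parameters, improve the dependence on the gaps. Their analysis keeps the burn-in time and the two-sided guarantee for the gap estimates (see their Lemma~1). \citet{ZS21} obtain the optimal order $\ln T$ by a self-bounding argument, but for a different algorithm, Tsallis-INF, so their result does not imply \eqref{eq:SL} for EXP3++.

We replace each part of the original proof by one observation. Call a round \emph{good} if all of its confidence intervals are valid, and \emph{bad} otherwise. First, in a good round the best arm is explored at least as much as any other arm. Exploration that is wasted because the best arm has too few samples can therefore be charged to plays of the best arm, and we never need to know \emph{when} the estimates become accurate. Second, importance-weighted losses are unbiased in bad rounds too. Their total over all bad rounds has constant expectation, however small the sampling probabilities are. In the remaining rounds the range and the variance have deterministic bounds.

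The resulting analysis compares with that of \citet{SL17} as follows:
\begin{itemize}
\item[$+$] The two martingale tail inequalities, the windows, and the burn-in time are replaced by a counting argument and one use of $e^x\le 1+x+x^2$.
\item[$+$] The additive term in \eqref{eq:SL} has no logarithmic factors, and the exponential weights are shown to contribute a regret that is bounded uniformly in $T$.
\item[$-$] We bypass their auxiliary guarantee on the accuracy of the gap estimates in a prescribed round, and so do not reprove it.
\item We keep their split of the regret into exploration and exponential weights, their bounds on the gap estimates in terms of confidence radii, and their martingale differences. The counting argument comes from the analysis of UCB1 \citep{ACBF02}. Charging a suboptimal arm to plays of the best arm is an idea used for Thompson sampling by \citet{AG13}. The exponential moment computation is the usual first step towards Bernstein-type inequalities \citep[see, e.g.,][]{BLL11}.
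\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:known} describe the model and the algorithm. Section~\ref{sec:gap} states a bound on the cost of exploration and Section~\ref{sec:main} states the regret bound. They are proved in Sections~\ref{sec:proofprop} and~\ref{sec:proofthm}, and Section~\ref{sec:discussion} concludes.

\section{Problem Setting}
\label{sec:setting}

There are $K\ge2$ arms. In round $t$ each arm $a$ has a loss $\ell_t^a\in[0,1]$. The player selects an arm $A_t$ and sees only $\ell_t^{A_t}$. We write $\F_t$ for the history of the first $t$ rounds, $N_t(a)$ for the number of plays of $a$ in these rounds, and $\hat L_t(a)$ for the total loss of these plays. The regret at a time $T$, which the player does not know in advance, is
\[
R(T)=\E\Bigg[\sum_{t=1}^T\ell_t^{A_t}\Bigg]-\min_a\E\Bigg[\sum_{t=1}^T\ell_t^a\Bigg].
\]

\paragraph{Adversarial regime} The losses are arbitrary numbers fixed before the first round.

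\paragraph{Stochastic regime} The loss vectors are i.i.d., with means $\mu(a)=\E[\ell_t^a]$. We fix an arm $a^*$ of smallest mean, which need not be unique, and put $\Delta(a)=\mu(a)-\mu(a^*)$. Then $R(T)=\sum_a\Delta(a)\E[N_T(a)]$.

\section{Known Results}
\label{sec:known}

Algorithm~\ref{alg} is EXP3++ combined with the gap estimates of \citet{SL17}. We express its exploration rates through the function
\begin{equation}
\label{eq:f}
f_t(x)=\min\Bigg\{\frac1{2K},\ \frac12\sqrt{\frac{\ln K}{tK}},\ \frac{\beta\ln t}{t x^2}\Bigg\},
\end{equation}
where the last entry is $+\infty$ for $x=0$. This function is nonincreasing both in $x\ge0$ and in $t\ge3$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Play each arm once and initialize $\tilde L_K(a)$ (see text)
\FOR{$t=K+1,K+2,\dots$}
\STATE $\forall a$: $\hat\mu_t(a)=\hat L_{t-1}(a)/N_{t-1}(a)$ and $r_t(a)=\sqrt{\ln(Kt^\alpha)/(2N_{t-1}(a))}$
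\STATE $\forall a$: $\UCB_t(a)=\min\{1,\hat\mu_t(a)+r_t(a)\}$ and $\LCB_t(a)=\max\{0,\hat\mu_t(a)-r_t(a)\}$
\STATE $\forall a$: $\hat\Delta_t(a)=\max\{0,\LCB_t(a)-\min_b\UCB_t(b)\}$ and $\varepsilon_t(a)=f_t(\hat\Delta_t(a))$
\STATE $\forall a$: $\rho_t(a)=e^{-\eta_t\tilde L_{t-1}(a)}\big/\sum_b e^{-\eta_t\tilde L_{t-1}(b)}$\label{line:rho}
\STATE $\forall a$: $\tilde\rho_t(a)=\big(1-\sum_b\varepsilon_t(b)\big)\rho_t(a)+\varepsilon_t(a)$
\STATE Play $A_t\sim\tilde\rho_t$ and observe $\ell_t^{A_t}$
\STATE $\forall a$: $\tilde\ell_t^a=\ell_t^{A_t}\ind{A_t=a}/\tilde\rho_t(a)$ and $\tilde L_t(a)=\tilde L_{t-1}(a)+\tilde\ell_t^a$
\ENDFOR
\end{algorithmic}
\caption{EXP3++ with gap estimation, with parameters $\alpha$, $\beta$, and $(\eta_t)$.}
\label{alg}
\end{algorithm}

We allow any $\F_K$-measurable initial values $\tilde L_K(a)\in[0,K]$. Thus the first $K$ observations may be left out of $\tilde L$, or included with any weight up to $K$. The parameters of \citet{SL17} are $\alpha=3$, $\beta=256$, and $\eta_t=\frac12\sqrt{\ln K/(tK)}$.

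For this learning rate, \citet{SS14} proved that EXP3++ satisfies $R(T)\le4\sqrt{KT\ln K}$ in the adversarial regime, whatever nonnegative quantity computed from the past serves as the last entry of \eqref{eq:f}. With $\tilde L_K=0$, the initial plays add at most $K$ to this bound. Our proof of the main theorem does not use this result.

\section{The Cost of Gap Estimation in Randomized Playing Strategies}
\label{sec:gap}

We first bound the total exploration of a suboptimal arm. The bound does not depend on the use of exponential weights.

\begin{proposition}
\label{prop}
Let $\alpha\ge3$ and $\beta>0$, and let $\rho_t$ in Line~\ref{line:rho} of Algorithm~\ref{alg} be any $\F_{t-1}$-measurable distribution over the arms. In the stochastic regime, for every $T>K$ and every arm $a$ with $\Delta(a)>0$,
\[
\sum_{t=K+1}^T\E[\varepsilon_t(a)]\le\frac{4\beta(\ln T)^2+64(\alpha+1)\ln T}{\Delta(a)^2}+1.
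\]
\end{proposition}

The proof is in Section~\ref{sec:proofprop}. The $(\ln T)^2$ term is the cost of exploring with an accurate gap estimate, the $\ln T$ term is the cost of obtaining one, and the constant pays for the bad rounds.

\section{Regret Guarantee for EXP3++}
\label{sec:main}

\begin{theorem}
\label{thm}
Let $\alpha\ge3$, $\beta\ge64$, and $\eta_t\ge\frac12\sqrt{\ln K/(tK)}$. In the stochastic regime, for every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
R(T)\le\sum_{a:\Delta(a)>0}\left(\frac{4\beta(\ln T)^2+64(\alpha+1)\ln T}{\Delta(a)}+\frac{13000\,K}{\Delta(a)^3}\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofthm}. Taking $\alpha=3$ and $\beta=256$ gives \eqref{eq:SL}, with $O$ in place of $\tilde O$. We have not optimized the constants.

\section{Proof of Proposition~\ref{prop}}
\label{sec:proofprop}

In this section and the next we fix an arm $a$ with $\Delta=\Delta(a)>0$. We note that bad rounds are rare, compare $a$ with $a^*$ in a good round, and then count plays.

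\paragraph{Step 1: Bad rounds are rare.} A round $t>K$ is \emph{good} if $|\hat\mu_t(b)-\mu(b)|\le r_t(b)$ for all arms $b$. Let $G_t$ be the indicator of this event, and note that $G_t$ is $\F_{t-1}$-measurable. Hoeffding's inequality and a union bound give the following standard fact (see Appendix~\ref{app:bad}).

\begin{lemma}
\label{lem}
For $\alpha\ge3$ we have $\sum_{t>K}\E[1-G_t]\le1$.
\end{lemma}

\paragraph{Step 2: Exploration in a good round.} In a good round every arm $b$ satisfies
\[
\mu(b)-2r_t(b)\le\LCB_t(b)\le\mu(b)\le\UCB_t(b)\le\mu(b)+2r_t(b).
\]
In particular, $\min_b\UCB_t(b)$ lies between $\mu(a^*)$ and $\mu(a^*)+2r_t(a^*)$. Hence
\begin{equation}
\label{eq:gap}
\hat\Delta_t(a^*)=0\qquad\text{and}\qquad\Delta-2r_t(a)-2r_t(a^*)\le\hat\Delta_t(a)\le\Delta.
\end{equation}
Monotonicity of $f_t$ gives $f_t(\Delta)\le\varepsilon_t(a)\le\varepsilon_t(a^*)$. Since $\tilde\rho_t(b)\ge\varepsilon_t(b)$, in every good round
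\begin{equation}
\label{eq:key}
f_t(\Delta)\le\varepsilon_t(a)\le\tilde\rho_t(b)\qquad\text{for both } b\in\{a,a^*\}.
\end{equation}

\paragraph{Step 3: Charging exploration to plays.} Let $m=32(\alpha+1)(\ln T)/\Delta^2$, and consider a good round with $K<t\le T$. If $N_{t-1}(a)$ and $N_{t-1}(a^*)$ are both at least $m$, then $r_t(a),r_t(a^*)\le\Delta/8$, because $Kt^\alpha\le T^{\alpha+1}$. In this case $\hat\Delta_t(a)\ge\Delta/2$ by \eqref{eq:gap}, and so $\varepsilon_t(a)\le 4\beta\ln t/(t\Delta^2)$. Otherwise, we apply \eqref{eq:key} to an arm $b\in\{a,a^*\}$ with fewer than $m$ plays. In a bad round we use $\varepsilon_t(a)\le1$. In all cases,
\[
\varepsilon_t(a)\le\frac{4\beta\ln t}{t\Delta^2}+\sum_{b\in\{a,a^*\}}\tilde\rho_t(b)\ind{N_{t-1}(b)<m}+(1-G_t).
\]
We sum over $t$ and take expectations. The first term contributes at most $4\beta(\ln T)^2/\Delta^2$, and the last at most $1$ by Lemma~\ref{lem}. The middle term contributes at most $2m$. Indeed, $N_K(b)=1$ and each play of $b$ increases its count, so
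\[
\E\Bigg[\sum_{t>K}\tilde\rho_t(b)\ind{N_{t-1}(b)<m}\Bigg]=\E\Bigg[\sum_{t>K}\ind{A_t=b,\ N_{t-1}(b)<m}\Bigg]\le m.
\]
This proves the proposition. \qed

\section{Proof of Theorem~\ref{thm}}
\label{sec:proofthm}

For $T\le K$ each arm is played at most once and the claim is immediate. For $T>K$,
\begin{equation}
\label{eq:split}
\E[N_T(a)]\le1+\sum_{t=K+1}^T\E[\varepsilon_t(a)]+\sum_{t>K}\E[\rho_t(a)],
\end{equation}
and by Proposition~\ref{prop} only the last sum remains to be bounded. Let $D_t=\tilde L_{t-1}(a)-\tilde L_{t-1}(a^*)$, and for $s>K$ let $X_s=\Delta-\tilde\ell_s^a+\tilde\ell_s^{a^*}$. Since $\E[\tilde\ell_s^b\mid\F_{s-1}]=\mu(b)$, we have $\E[X_s\mid\F_{s-1}]=0$. We separate the good rounds from all the others by setting
\[
M_t=\sum_{s=K+1}^{t-1}G_sX_s,\qquad B=2K+1+\sum_{s>K}(1-G_s)\big(1+\tilde\ell_s^{a^*}\big).
\]
Using $D_{K+1}\ge-K$, $\Delta\le1$, and $X_s\le1+\tilde\ell_s^{a^*}$, we get for every $t>K$
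\begin{equation}
\label{eq:D}
D_t=D_{K+1}+(t-K-1)\Delta-\sum_{s=K+1}^{t-1}X_s\ \ge\ t\Delta-M_t-B.
\end{equation}

\paragraph{Control of $B$.} The indicator $G_s$ is $\F_{s-1}$-measurable and $\E[1+\tilde\ell_s^{a^*}\mid\F_{s-1}]\le2$. Lemma~\ref{lem} therefore gives $\E[B]\le2K+3$. At most $2B/\Delta$ positive integers $t$ satisfy $B>t\Delta/2$, so
\begin{equation}
\label{eq:B}
\sum_{t>K}\P\{B>t\Delta/2\}\le\frac{2\E[B]}{\Delta}\le\frac{4K+6}{\Delta}.
\end{equation}

\paragraph{Control of $M_t$.} Fix $t>K$, and put $\gamma=f_t(\Delta)$ and $\lambda=\gamma\Delta/8$. In a good round $s<t$, both $\tilde\rho_s(a)$ and $\tilde\rho_s(a^*)$ are at least $f_s(\Delta)\ge\gamma$ by \eqref{eq:key}. In such a round $\lambda X_s\le\lambda(1+1/\gamma)\le1$ and, bounding the variance by the second moment,
\[
\E[X_s^2\mid\F_{s-1}]\le\E\big[(\tilde\ell_s^a-\tilde\ell_s^{a^*})^2\bigm|\F_{s-1}\big]\le\frac1{\tilde\rho_s(a)}+\frac1{\tilde\rho_s(a^*)}\le\frac2\gamma.
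\]
In a bad round $G_sX_s=0$. Since $e^x\le1+x+x^2$ for $x\le1$, in either case
\[
\E\big[e^{\lambda G_sX_s}\bigm|\F_{s-1}\big]\le1+\frac{2\lambda^2}{\gamma}=1+\frac{\lambda\Delta}{4}.
\]
Successive conditioning yields $\E[e^{\lambda M_t}]\le e^{\lambda t\Delta/4}$.

\paragraph{Control of $\sum_t\E[\rho_t(a)]$.} By \eqref{eq:f} we have $0<\lambda\le\gamma\le\eta_t$. Therefore, whatever the sign of $D_t$,
\[
\rho_t(a)\le\min\{1,e^{-\eta_tD_t}\}\le e^{-\lambda D_t}.
\]
When $B\le t\Delta/2$, the right-hand side is at most $e^{\lambda M_t-\lambda t\Delta/2}$ by \eqref{eq:D}. Consequently,
\begin{equation}
\label{eq:rho}
\E[\rho_t(a)]\le\P\{B>t\Delta/2\}+e^{-\lambda t\Delta/4}=\P\{B>t\Delta/2\}+e^{-t\Delta^2f_t(\Delta)/32}.
\end{equation}
For $t>K\ge2$, the first two entries of \eqref{eq:f} are at least $2/(5\sqrt{Kt})$. As $\beta\ge64$, it follows that
\begin{equation}
\label{eq:tail}
e^{-t\Delta^2f_t(\Delta)/32}\le t^{-2}+e^{-c\sqrt t},\qquad\text{where } c=\frac{\Delta^2}{80\sqrt K}.
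\end{equation}
We sum \eqref{eq:rho} over $t$, using \eqref{eq:B} and $\sum_{t\ge1}e^{-c\sqrt t}\le\int_0^\infty e^{-c\sqrt x}\,dx=2/c^2$, and obtain
\begin{equation}
\label{eq:total}
\sum_{t>K}\E[\rho_t(a)]\le\frac{4K+6}{\Delta}+1+\frac{12800\,K}{\Delta^4}.
\end{equation}
Finally, we substitute \eqref{eq:total} and Proposition~\ref{prop} into \eqref{eq:split}. Since $3+(4K+6)/\Delta\le9K/\Delta^4$,
\[
\E[N_T(a)]\le\frac{4\beta(\ln T)^2+64(\alpha+1)\ln T}{\Delta^2}+\frac{13000\,K}{\Delta^4}.
\]
Multiplying by $\Delta$ and summing over the suboptimal arms proves the theorem. \qed

\section{Discussion}
\label{sec:discussion}

The analysis rests on the two inequalities in \eqref{eq:key}. The right one shows that exploration with an inaccurate gap estimate produces the samples needed to correct it. The left one keeps the variance of the importance-weighted losses small. Both are used one round at a time, which is why no event involving a window of rounds is needed.

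By \eqref{eq:total}, all growth of the regret bound with $T$ comes from forced exploration, and the second logarithm comes from the factor $\ln t$ in \eqref{eq:f}. That factor is what makes the last term of \eqref{eq:rho} summable. The $K/\Delta(a)^3$ term comes from the first two entries of \eqref{eq:f}, and Appendix~\ref{app:const} shows how to trade it for a term depending on the smallest gap.

It would be interesting to know whether the charging argument also shortens the analysis for feedback graphs. There an arm may be observed without being played, and the set of explored arms itself depends on the gap estimates.

\begin{thebibliography}{10}

\bibitem[Agrawal and Goyal(2013)]{AG13}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Auer and Chiang(2016)]{AC16}
P.~Auer and C.-K.~Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.

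\bibitem[Auer et~al.(2002)]{ACBF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.

\bibitem[Beygelzimer et~al.(2011)]{BLL11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E.~Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem[Bubeck and Slivkins(2012)]{BS12}
S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012.

\bibitem[Freedman(1975)]{Fre75}
D.~A.~Freedman. On tail probabilities for martingales. \emph{The Annals of Probability}, 3, 1975.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Rouyer et~al.(2022)]{RHCS22}
C.~Rouyer, D.~van der Hoeven, N.~Cesa-Bianchi, and Y.~Seldin. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. In \emph{NeurIPS}, 2022. arXiv:2206.00557.

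\bibitem[Seldin and Lugosi(2017)]{SL17}
Y.~Seldin and G.~Lugosi. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In \emph{COLT}, 2017. arXiv:1702.06103.

\bibitem[Seldin and Slivkins(2014)]{SS14}
Y.~Seldin and A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. In \emph{ICML}, 2014.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem}}
\label{app:bad}

Hoeffding's inequality \citep{Hoe63} states that the average $\bar Z_n$ of $n$ i.i.d.\ variables with values in $[0,1]$ and mean $\mu$ satisfies $\P\{|\bar Z_n-\mu|>x\}\le2e^{-2nx^2}$ for every $x>0$. As usual, we may regard the successive observations of an arm $b$ as being read from an i.i.d.\ sequence with mean $\mu(b)$. If round $t$ is bad, then for some arm $b$ and some $1\le n<t$, the average of the first $n$ terms of this sequence differs from $\mu(b)$ by more than $\sqrt{\ln(Kt^\alpha)/(2n)}$. For each of the fewer than $Kt$ pairs $(b,n)$ this has probability at most $2/(Kt^\alpha)$. Thus $\P\{G_t=0\}\le2/t^2$, and $\sum_{t>K}2/t^2\le2/K\le1$. \qed

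\section{An Alternative Additive Term}
\label{app:const}

This appendix is not needed for Theorem~\ref{thm}. Following an idea of \citet{RHCS22}, one can pay for the early rounds with the adversarial bound quoted in Section~\ref{sec:known}, which also holds in the stochastic regime by conditioning on the losses. Take $\tilde L_K=0$ and $\eta_t=\frac12\sqrt{\ln K/(tK)}$. Let $\Delta_{\min}$ be the smallest positive gap, and let $t_0>K$ be the smallest integer such that $\Delta_{\min}^2\sqrt{t/K}\ge160\ln t$ for all $t\ge t_0$. Then $t_0=\tilde O(K/\Delta_{\min}^4)$, so the first $t_0$ rounds cost at most $4\sqrt{Kt_0\ln K}+K=\tilde O(K/\Delta_{\min}^2)$.

For $t>t_0$, the right-hand side of \eqref{eq:tail} is at most $2/t^2$. Also $t\Delta/4\ge2K+1$, so $B>t\Delta/2$ implies $B-2K-1>t\Delta/4$. The variable $B-2K-1$ is nonnegative with mean at most $2$. Arguing as in \eqref{eq:B}, we get $\sum_{t>t_0}\E[\rho_t(a)]\le8/\Delta+1$ from \eqref{eq:rho}. Together with Proposition~\ref{prop}, this gives
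\[
R(T)\le\sum_{a:\Delta(a)>0}\frac{4\beta(\ln T)^2+64(\alpha+1)\ln T}{\Delta(a)}+\tilde O\left(\frac{K}{\Delta_{\min}^2}\right)
\]
for all $\alpha\ge3$ and $\beta\ge64$, and in particular for the original parameters.

\end{document}
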